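# Rolling Back with Small Memory: The Logarithmic Overhead of Interactive Coding Is Necessary

Claude

*Autonomous unpublished manuscript*

Long interactive computations survive errors by returning to a saved state. The known space-efficient coding schemes save logarithmically many states, and it has been open whether this is necessary. We prove that it is, whatever encoding is used for the saved information. **Interaction:** some $n$-round protocols run in $\Theta(b)$ bits of memory on a noiseless channel but need $\Omega(b\log(n/b))$ bits in every constant-rate scheme that tolerates a constant fraction of adversarial errors. The bound allows private randomness and unlimited computation. It matches the known schemes for $b\le n^{1-\Omega(1)}$ and answers a question of Fathollahi, Haeupler, Resch and Wootters. **Harnesses:** suppose an agent must complete $n$ dependent steps in $Rn$ calls, while an obliviously placed $\varepsilon$ fraction of its model and verifier calls are faulty. Its optimal memory is $\Theta(\log n/\log(\varepsilon^{-1}\log R))$ blocks. Verbatim checkpoints attain this order, and no summarization improves it.

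## 1. Introduction

Zhao et al. [1] introduced the Language Model Agent Machine to study how an agent harness trades calls, storage and verification against one another. Their checkpoint law assumes a perfect segment verifier. One stored checkpoint then suffices, because an accepted state is never wrong. A verifier that can be mistaken for a long time changes this. The newest checkpoint may lie after an unnoticed error, and a much older one is expensive to return to. Reliability now has a cost in memory, which their theory does not determine.

The same question is open in coding theory. Two parties can run any protocol over an adversarial channel with constant slowdown [2]. The space-efficient schemes [4], [5], [6] keep checkpoints of geometrically increasing age, which multiplies the memory of an $n$-round protocol by $O(\log n)$. Fathollahi et al. [6, Section 1] ask whether this factor is best possible.

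Counting checkpoints cannot answer their question. A scheme may store hashes, linear combinations or secret shares of past states, and it need not simulate the protocol step by step. We prove two results that charge only for the number of bits remembered.

- **Constant-rate coding needs logarithmic memory overhead (Section 4).** For an explicit protocol, a scheme must retain about a state's worth of information at a constant fraction of all time scales (Theorem 1). This determines the memory cost of constant-rate interactive coding up to a constant factor (Corollary 2).
- **Harness memory obeys a joint law with calls and faults (Section 5).** With a fallible verifier, we determine the optimal memory for every slowdown between a constant and $n$ (Theorem 3). At a constant fault rate, linearly many calls require $\Theta(\log n)$ blocks, and polynomial slowdown reduces this to $\Theta(\log n/\log\log n)$.

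**Table 1. Memory needed for recovery, measured in states.**

| Setting | Previously | This paper |
|---|---|---|
| Two parties, constant rate and error fraction | $O(\log n)$ [5], [6] | $\Omega(\log n)$ for all schemes |
| Harness, slowdown $R$, fault rate $\varepsilon$ | $O(1)$ if the verifier is perfect [1] | $\Theta(\log n/\log(\varepsilon^{-1}\log R))$ with a fallible verifier |

## 2. Related Work

**Interactive coding with small memory.** The schemes [4], [5], [6] build on Schulman's rewinding [2] and Haeupler's meeting points [3]. For every sufficiently small fixed $\varepsilon$, [6, Theorem 1] simulates any $n$-round protocol of space $\sigma$ against an adaptive adversary who corrupts an $\varepsilon$ fraction of the bits. It uses private coins and $O_\varepsilon(\sigma\log n)$ memory, has rate $1-O(\sqrt{\varepsilon\log\log(1/\varepsilon)})$, and fails with probability $1/\mathrm{poly}(n)$. We know of no earlier superconstant lower bound on the overhead. Resilient circuits [7] and low-space decoding of one-way streams [8] raise related questions in different models.

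**Rounds and impersonation.** Our hard protocol is a chain of pointer-jumping problems, a classical source of round lower bounds [9]. Its noiseless analysis uses the density-restoring partition of Göös, Pitassi and Watson [10], which Mao, Yang and Zhang [11] applied to pointer chasing. Impersonating a party by sampling it from its conditional distribution is familiar from information-theoretic cryptography [12]. The new step converts what a scheme forgets into a protocol with fewer rounds.

**Backtracking and checkpoints.** Our harness combines the backtracking walk of Feige et al. [13] with random ranks, as in skip lists [14]. Its lower bound uses the prediction argument of Dziembowski, Kazana and Wichs [15] and the recurrence behind Griewank's binomial checkpointing [16].

## 3. Memory-Bounded Schemes and Harnesses

A *block* is a string of $b$ bits. Logarithms are binary.

**Definition 1** (Scheme)**.** In a *scheme with memory $m$*, Alice and Bob have read-only inputs $X$ and $Y$, and each carries an $m$-bit state between rounds. In every round each party sends one bit, determined by its input, its state and the round number. It then draws its next state from an arbitrary distribution depending on these and on the bit received. Alice's output is a function of her input and final state. An adversary sees the bits sent and may replace both bits in any round it *corrupts*.

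Computation within a round is free. Each input may include a private random tape at no charge, and public coins visible to the adversary are allowed. Alternating protocols are a special case.

**Definition 2** (Stage chain)**.** Let $b$ be even and $n=Lb$. For each stage $i\in[L]$ and block $x$ there is a complete binary tree of depth $b$. Every internal node has a label pointing to one of its children. Alice knows the labels at even depths and Bob those at odd depths. Put $x_0=0^b$, and let $x_i\in\{0,1\}^b$ be the leaf reached by following the labels in tree $(i,x_{i-1})$. The goal is to output $x_L$.

Without noise, the parties announce the labels along the path. This takes $n$ alternating one-bit messages and at most $2b+\lceil\log n\rceil$ bits of memory.

**Definition 3** (Harness with a fallible verifier)**.** A *task* consists of disjoint sets of *valid* blocks $\Gamma_0=\{x_0\},\Gamma_1,\dots,\Gamma_n$. The harness knows only $x_0$. A model call maps a block of $\Gamma_i$ to a block of $\Gamma_{\min(i+1,n)}$, and an invalid block to an invalid block. A verifier call reports whether one block is valid. A *faulty* model call may return an invalid block instead, and a faulty verifier call may lie.

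A harness makes $N=Rn$ calls, has a free clock, and carries $m$ bits between calls, context included. It is *$\varepsilon$-reliable* if, for every task and every set of at most $\varepsilon N$ faulty call times fixed independently of its coins, it outputs a block of $\Gamma_n$ with probability at least $2/3$.

Errors are absorbing, as in [1]. We do not impose the value-provenance restriction of [1]: the $m$ bits may be any function of the past.

## 4. Interaction: Remembering at Every Time Scale

**Theorem 1** (Memory cost of interactive coding)**.** *For every $R\ge1$ there is $c>0$ such that the following holds whenever $0<\varepsilon\le1/2$, $b\ge c^{-1}\log n$ and $L=n/b\ge(c\varepsilon)^{-1}$. Suppose a scheme with at most $Rn$ rounds and memory $m$ solves the stage chain with probability at least $2/3$, on every input and against every adversary who corrupts at most $\varepsilon n$ rounds. Then*
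$$m\ \ge\ c\,b\,\frac{\log(n/b)}{\log(1/\varepsilon)}.$$

Together with [6], this settles the overhead.

**Corollary 2** (The logarithm is optimal)**.** *Fix $\gamma>0$, a slowdown $R\ge2$, a sufficiently small error fraction and a sufficiently large constant $C$. For $C\log n\le\sigma\le n^{1-\gamma}$, the worst-case memory needed to simulate $n$-round protocols of space $\sigma$ is $\Theta(\sigma\log n)$.*

*Proof idea.* The adversary cuts the channel for a while and shows each party a perfectly distributed imitation of the other. Neither party can tell when the cut began. If memory is small, the chain rule shows that, for most cut lengths, the parties emerge knowing little about a much longer window before the cut. The conversation after the cut could then have run in parallel with that window.

Cuts at many scales turn the execution into a small number of rounds of moderate bandwidth. In the stage chain, bandwidth $\rho$ gives a speedup of only $O(\log\rho)$, so these rounds cannot reach the last stage (Appendices A and B).

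**Scope.** The adversary never sees the inputs or the private coins. It fixes the times of its corruptions in advance but chooses their contents adaptively. The theorem does not cover fully oblivious noise, noiseless feedback, or a shared key hidden from the adversary.

## 5. Harnesses: Memory versus Repeated Calls

**Theorem 3** (Memory–call–fault law)**.** *There are absolute constants $\varepsilon_0,R_0,C>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$, $R_0\le R\le n$ and $b\ge C\log n$, the least memory $m^\star$ of an $\varepsilon$-reliable harness satisfies*
$$1+\frac{m^\star}{b}=\Theta\!\left(\frac{\log n}{\log(\varepsilon^{-1}\log R)}\right).$$
*The upper bound stores only verbatim model outputs, each with $O(\log n)$ bits of bookkeeping.*

*Proof idea.* On a random task, any summary behaves like $S=O(1+m/b)$ checkpoints. A step is lost if a burst of faults covers a complete replacement of the checkpoints made since that step. Fewer than $\binom{S+r}{S}$ steps can avoid $r$ such replacements. For the upper bound, give each checkpoint a random rank and keep the two newest of each rank (Appendix C).

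## 6. Conclusion

An error may go unnoticed for any length of time. Recovering at constant slowdown therefore requires memory at logarithmically many time scales, and compression does not remove this cost. Two questions remain. Theorem 1 does not determine the best dependence on a growing slowdown $R$. The upper bound in Theorem 3 is proved only for fault times chosen independently of the harness's coins.

## A. Noiseless protocols for the stage chain

In Appendices A and B all labels are uniformly random. A *noiseless protocol* may use private coins and unlimited memory. Given its transcript, Alice's input and coins are independent of Bob's.

**Lemma 4** (Bandwidth does not replace rounds)**.** *Consider one tree of depth $b$, and let $\rho\ge2$ and $r\ge1$. After $r$ alternating messages of $\rho$ bits each, the receiver of the last message names the correct leaf with probability at most $(32\rho)^r2^{-b/4}$.*

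*Proof.* Fix the coins. We run an experiment in which the labels remain uniform on a product set $\mathcal A\times\mathcal B$. Some nodes are declared *fixed*, and their labels are constant on this set. The others are *free*. Put
$$D=\#\{\text{free nodes}\}-\log|\mathcal A|-\log|\mathcal B|\ \ge0.$$
A party's set is *dense* if every assignment to any $j$ of its free nodes has probability at most $2^{-j/2}$. Initially $D=0$ and both sets are dense. Let $v_0$ be the root. For $t=1,\dots,r$ do the following.

1. Reveal message $t$.
2. Partition the speaker's set as in [10]. Choose a maximal set $I$ of free nodes, possibly empty, having an assignment of probability at least $2^{-|I|/2}$. Split off the labelings with that assignment, and repeat on the remainder. Reveal the speaker's part and fix its set $I_t$. By maximality, this part is dense.
3. Choose $v_t$ uniformly from $I_t\cup\{v_{t-1}\}$. Abort unless $v_t$ equals or descends from $v_{t-1}$, and the listener's nodes strictly between them are all free.
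4. *Test* these nodes: abort unless they all point toward $v_t$, and then fix them.

Finally, let $v_{r+1}$ be the leaf named by the last listener, and apply the same checks and test to the last speaker's nodes. Every test is applied to a dense set.

Let $F=\sum_t|I_t|$, let $z$ count the tested nodes, and consider the running value of
$$\Psi=\mathbf 1_{\text{not aborted}}\;2^{z/2}\,2^{(D+F/2)/\rho}.$$
A message of probability $p$ increases $D$ by $\log(1/p)$. So item 1 multiplies $\Psi$ in expectation by $\mathbb E[p^{-1/\rho}]\le(\mathbb E[1/p])^{1/\rho}\le2$.

In item 2, let $u$ be the fraction of the set that remained just before the revealed part was split off. Then $D+F/2$ increases by at most $\log(1/u)$, and $\mathbb E[u^{-1/\rho}]\le\int_0^1u^{-1/2}du=2$.

A test of $j$ nodes passes with probability $p\le2^{-j/2}$ and then changes $D$ by $\log(1/p)-j$. Its expected factor is $p\,2^{j/2}(2^{-j}/p)^{1/\rho}\le1$. Before the final test, drop the factor $2^{D/\rho}\ge1$. The named leaf is independent of the labels tested, so this test also has expected factor at most 1. Hence
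$$\mathbb E\big[\mathbf 1_{\text{not aborted}}\,2^{z/2}\,2^{F/(2\rho)}\big]\le4^r.\tag{1}$$

Take an input on which the named leaf is correct. Suppose each $v_t$ is chosen as the deepest node of the true path in $I_t\cup\{v_{t-1}\}$. By induction no path node strictly below $v_t$ is fixed, so this run never aborts. It has probability at least $\prod_t(|I_t|+1)^{-1}$. The success probability is therefore at most
$$\mathbb E\Big[\mathbf 1_{\text{not aborted}}\prod_t(|I_t|+1)\Big].$$
Now $|I_t|+1\le4\rho\,2^{|I_t|/(2\rho)}$. A run that does not abort has $z\ge b/2-(r+1)$, because a stretch of $\ell$ edges contributes at least $\ell/2-1$ tested nodes. By (1), the success probability is at most $(16\rho)^r2^{(r+1)/2-b/4}\le(32\rho)^r2^{-b/4}$. □

**Frontiers.** A *list rule* for a transcript $G$ gives two lists for each stage $i$, one depending on $(G,X)$ and one on $(G,Y)$. Each list has at most $2^{b/10}$ blocks. The rule's *frontier* is the largest $i\ge1$ such that $x_i$ is on a list for stage $i$, or $0$ if there is none.

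The *posterior rule* of a law $Q$ lists the blocks $y$ with $Q(x_i=y\mid G,X)>2^{-b/10}$, and likewise for $Y$. Its lists are empty on conditions of probability zero. For the empty transcript its frontier is $0$, since these probabilities are at most $2^{-b/2}$.

A *step* consists of $\Delta=\lfloor b/(40\log(32\rho))\rfloor\ge1$ rounds, in each of which both parties send at most $\rho$ bits.

**Lemma 5** (One step gains at most one stage)**.** *Let $Q$ be the law of a noiseless protocol that produces a transcript $G$ of at most $n^2$ bits and then extends it by one step to $G'$. Let $f$ be the frontier of the posterior rule for $G$, and $f'$ the frontier of any list rule for $G'$. If $b/\log n$ exceeds an absolute constant, then $Q(f'>f+1)\le2^{-b/25}$.*

*Proof.* If $f'>f+1$, then for some $i\ge1$ the block $x_i$ is unlisted at $G$ and $x_{i+1}$ is listed at $G'$. Fix $i$. Write $X_{\le i},Y_{\le i}$ for the labels of the first $i$ stages, and condition on $(G,X_{\le i},Y_{\le i})$. The two parties remain independent. Since $Q(x_i=y\mid G,X)=Q(x_i=y\mid G,X_{\le i})$, and likewise for Bob, this conditioning determines $x_i$ and whether it is listed.

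Let $d(y)$ be the relative entropy, with respect to the uniform law, of Alice's labels in tree $(i+1,y)$. It depends only on $(G,X_{\le i})$. Superadditivity gives
$$\mathbb E\sum_y d(y)\le I(X_{i+1};G\mid X_{\le i})\le n^2,$$
and therefore $\mathbb E[d(x_i)\mathbf 1_{x_i\text{ unlisted}}]\le n^22^{-b/10}$. The same holds for Bob. By Pinsker's and Jensen's inequalities, replacing the labels of tree $(i+1,x_i)$ by uniform labels changes the probability in question by at most $2n2^{-b/20}$.

Given its labels in that tree, each party can privately sample the rest of its input and coins. The step is thus a protocol on one tree with $2\Delta$ alternating messages, and either party can be made the last receiver. By Lemma 4, a guess is correct with probability at most $2^{-b/5}$. Guessing a random list entry shows that each list contains $x_{i+1}$ with probability at most $2^{-b/10}$. Summing over $i$ gives $L(2n2^{-b/20}+2\cdot2^{-b/10})\le2^{-b/25}$. □

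## B. Proof of Theorem 1

Condition on the public coins. Write $\alpha$ and $\beta$ for the states of Alice and Bob. After the scheme ends, let the parties send zeros and keep their states.

### B.1. The attack

**Parameters.** Fix an integer $k\ge40$ with $k\ge3840R\log(384k^2)$. Put
$$\rho=12k^2,\qquad K=1+\lceil8k^2/\varepsilon\rceil,\qquad J=\lfloor\log_K(L/24)\rfloor,\qquad q=\frac{2k}{J(K-1)},$$
and take $\Delta$ as in Appendix A. For small enough $c$, the hypotheses give $b\ge1600k\rho^2$, $J\ge1$ and $J=\Omega_R(\log L/\log(1/\varepsilon))$. Note that $qJ\le\varepsilon/(4k)$. It suffices to derive a contradiction from
$$m\le\frac{bJ}{3200k\rho^2}.\tag{2}$$

**Pattern.** Choose a multiple $V$ of $K^J$ in $[L/24,L/12]$. Arrange *slots* $1,\dots,V$ as the leaves of an ordered forest of complete $K$-ary trees of height $J$. Every node that has an earlier sibling is *marked* independently with probability $q$; roots are never marked. A marked node $w$ receives a uniformly random *target* among the slots of its subtree. It also receives an independent *private copy* of the random pattern on its proper descendants. All these choices form the pattern $\omega$.

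The *window* of $w$ is the set of slots under its earlier siblings. Windows are intervals. Any two are nested or disjoint, and distinct nodes have windows with distinct right endpoints.

**Schedule.** A *segment* is $\Delta$ uncorrupted rounds. To *run* a slot, play one segment, its *base segment*. To run an internal node, go through its children in order, first attacking the child if it is marked and then running it. The schedule runs the roots in order. An attack on $w$ has two parts.

1. *Burst.* Let $H$ be the *history*, meaning the bits exchanged so far outside bursts. The adversary draws an imitation Bob from the law of $(Y,\beta)$ given $H$. Independently, it draws an imitation Alice from the law of $(X,\alpha)$ given $H$. It cuts the channel and connects each real party to the imitation of the other. In both conversations it runs $w$ according to the private copy, attacks included, up to the end of the target's base segment.
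2. *Recovery.* It reconnects the real parties and plays one segment for each slot in the window of $w$.

All conditional laws are taken for the fixed pattern. Inside a burst, the adversary uses that conversation's own history and the pattern $\omega^*$, obtained from $\omega$ by unmarking $w$ and substituting the private copy below $w$.

Outside bursts, $(X,\alpha)$ and $(Y,\beta)$ are independent given $H$. Indeed, uncorrupted rounds preserve this property, and given $H$ a burst acts on the two sides separately. Two facts follow by induction.

- **(F1)** At the end of the burst, $(X,H,\alpha)$ has the law that it has under $\omega^*$, with $H$ taken at the start of the run of $w$ and $\alpha$ at the end of the target's base segment.
- **(F2)** Given $(X,Y,H)$, the two states at the end of the burst are independent, with laws of the form $\mu_A(\cdot\mid X,H)$ and $\mu_B(\cdot\mid Y,H)$.

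For (F1), observe that replacing Bob by his imitation does not change the joint law of inputs, states and history. By (F2), we may replace each burst by a private redrawing of the two states from $\mu_A$ and $\mu_B$. This preserves the law of $(X,Y,H,\alpha,\beta)$ at every time outside bursts. Let $P$ be the law of the redrawn process.

**Lemma 6** (Length and budget)**.** *With probability at least $0.9$ the schedule lasts at least $Rn$ rounds. With probability at least $0.9$ its bursts occupy at most $\varepsilon n$ rounds.*

*Proof.* The number of recovery segments is a sum of independent terms, each at most $V$. Its mean is $qJV(K-1)/2=kV$, so its variance is at most $kV^2$. It is therefore at least $kV/2$ with probability at least $1-4/k\ge0.9$. By the choice of $k$,
$$kV\Delta/2\ge\frac{kn}{3840\log(32\rho)}\ge Rn.$$

Let $B_j$ be the expected length of the run of a node of height $j$, and $U_j$ the expected part of it outside bursts. Let $e_j$ be the expected length of the recoveries of the children of a node of height $j+1$. Then $B_0=U_0$, $U_{j+1}=KU_j+e_j$ and $B_{j+1}\le(1+q)KB_j+e_j$. Hence $B_J\le(1+q)^JU_J$. The expected total burst length is at most
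$$((1+q)^J-1)(1+k)V\Delta\le4qJkV\Delta\le\varepsilon n/10.$$
Apply Markov's inequality. □

### B.2. Most attacks erase their window

For an attack on $w$, let $H_0$ be the history at the start of the run of its parent. Let $\nu_A(\cdot\mid X,H_0)$ be the law of Alice's post-burst state given only $(X,H_0)$, and define $\nu_B$ likewise. The attack is *quiet* if the states actually drawn satisfy
$$\mu_A(\alpha\mid X,H)\le2^{b/(100\rho)}\nu_A(\alpha\mid X,H_0),\qquad\mu_B(\beta\mid Y,H)\le2^{b/(100\rho)}\nu_B(\beta\mid Y,H_0).$$
Otherwise it is *loud*.

From now on, "window" means the window of a marked node. An attack and its window are *bad* if the attack is loud or the window lies in at least $\rho$ windows, itself included. Let $\lambda(v)$ count the windows containing slot $v$. Let $Z$ be the sum of $\lambda(v)$ over the slots that lie in a bad window.

**Lemma 7** (Bad windows are rare)**.** *Under (2), $\mathbb E[Z]\le V$, where the expectation includes the pattern.*

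*Proof.* Fix a slot $v$ and a pattern. Let $H^j$ be the history at the start of the run of the ancestor of $v$ at height $j$. Let $\alpha_v$ be Alice's state after base segment $v$. Since $H^{j+1}$ is a prefix of $H^j$, the chain rule gives
$$\sum_{j<J}\iota_j(v,\omega)\le m,\qquad\text{where }\iota_j(v,\omega)=I(\alpha_v;H^j\mid X,H^{j+1}).\tag{3}$$

Consider an attack at height $j$ with target $v$. By (F1), the mean of $\log(\mu_A/\nu_A)$ is $\iota_j(v,\omega^*)$. Given this mark and target, $\omega^*$ is distributed as a pattern conditioned on the node being unmarked. That condition has probability $1-q\ge1/2$. The mean is therefore at most $2\,\mathbb E_\omega\iota_j(v,\omega)$ on average.

The negative part of a log-likelihood ratio has mean at most 1. So Alice's inequality fails with probability at most $(100\rho/b)(2\,\mathbb E_\omega\iota_j(v,\omega)+1)$. The same argument applies to Bob.

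This attack and target occur with probability at most $qK^{-j}$, and the window has at most $(K-1)K^j$ slots. Summing over $v$ and $j$ and using (3), the expected total size of the loud windows is at most
$$q(K-1)V\,\frac{100\rho}{b}\,(4m+2J)=\frac{200k\rho V}{b}\Big(\frac{4m}J+2\Big)\le\frac V{2\rho}.$$

A slot in a bad window either has $\lambda(v)\ge\rho$, or has $\lambda(v)<\rho$ and lies in a loud window. Slots of the second kind contribute at most $V/2$ to $\mathbb E[Z]$. For the first kind, $\lambda(v)$ is a sum of independent indicators with mean at most $qJ(K-1)=2k$. Thus
$$\mathbb E[\lambda(v)\mathbf 1_{\lambda(v)\ge\rho}]\le\mathbb E[\lambda(v)^2]/\rho\le6k^2/\rho=1/2.\qquad\square$$

### B.3. Running recoveries in parallel with their windows

Fix the pattern. An attack with window $(s,e]$ takes place between base segments $e$ and $e+1$. Assign its $i$-th recovery segment to slot $s+i$, and assign each base segment to its own slot. Let $G_v$ consist of the bits of all segments assigned to slots $1,\dots,v$. There are at most $L^2$ segments and $n^2$ bits in all.

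An attack is *pending at $v$* if $s<v<e$. Thus $G_v$ consists of the actual history before base segment $v+1$, together with an initial part of the recovery of each pending attack. The history $H_0$ of an attack with window $(s,e]$ is contained in $G_s$.

For a set $\mathcal S$ of attacks, let $Q^{\mathcal S}$ be the process in which the attacks of $\mathcal S$ redraw the states from $\nu_A,\nu_B$ instead of $\mu_A,\mu_B$. Kernels are extended arbitrarily to conditions of $P$-probability zero. Comparing the two laws outcome by outcome gives, for every event $E$ and $|\mathcal S|<\rho$,
$$P(E\text{ and all attacks of }\mathcal S\text{ are quiet})\le2^{b/50}\,Q^{\mathcal S}(E).\tag{4}$$

Under $Q^{\mathcal S}$, the recovery of an attack in $\mathcal S$ depends only on the inputs, its $H_0$ and fresh private coins. The parties can therefore hold it as a separate conversation as soon as $H_0$ is known.

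Let $Q_v$ be $Q^{\mathcal S}$ for the set of attacks pending at $v$. Under $Q_v$, the string $G_v$ is the transcript of a noiseless protocol. Let $f(v)$ be the frontier of the posterior rule of $Q_v$ for $G_v$. This is a fixed function of $(X,Y,G_v)$, so it can be evaluated under any of our laws.

**Lemma 8** (Slow frontier)**.** *With $P$-probability at least $0.99$, $f(V)\le V+Z$.*

*Proof.* We bound the advance over two kinds of interval $(u,v]$.

*A single slot.* Let $\mathcal S$ consist of the attacks whose windows contain slot $v=u+1$, and suppose $|\mathcal S|<\rho$. This set includes every attack pending at $u$, and all its members take place after base segment $u+1$. Hence $(X,Y,G_u)$ has the same law under $Q^{\mathcal S}$ as under $Q_u$.

Under $Q^{\mathcal S}$, the parties extend $G_u$ to $G_v$ by playing base segment $v$ and one segment of each recovery in $\mathcal S$, all in parallel. This is one step. Lemma 5 allows any list rule for $G_v$, so
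$$Q^{\mathcal S}(f(v)>f(u)+1)\le2^{-b/25}.$$

*A window.* Let $\mathcal S$ consist of the attacks whose windows strictly contain $(u,v]$, and suppose $|\mathcal S|<\rho$. Since windows are nested or disjoint, $\mathcal S$ includes all attacks pending at $u$ or at $v$. Again $Q^{\mathcal S}$ and $Q_u$ agree on $(X,Y,G_u)$.

The parties extend $G_u$ to $G_v$ by continuing the actual schedule up to base segment $v+1$ and then extending the recoveries in $\mathcal S$. Redrawing states needs no communication. They play $g=\sum_{u<v'\le v}(1+\lambda(v'))$ segments, one after another. Apply Lemma 5 to each segment, using the posterior rules of $Q^{\mathcal S}$ at the intermediate times. This gives
$$Q^{\mathcal S}(f(v)>f(u)+g)\le g\,2^{-b/25}.$$

There are at most $2V$ intervals of the two kinds. By (4), except with $P$-probability $2VL^22^{-b/50}\le0.01$, the stated bound on the advance holds for every such interval whose set $\mathcal S$ has fewer than $\rho$ members, all quiet.

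Partition the slots into maximal bad windows and the remaining single slots. For each part, the attacks of $\mathcal S$ are not bad, so they are quiet. There are fewer than $\rho$ of them, because the smallest of their windows lies in all of them. Adding the advances and using $f(0)=0$ gives $f(V)\le V+Z$. □

### B.4. Completing the proof

By Lemma 7, $Z\le10V$ with probability at least $0.9$. By Lemma 8, $f(V)\le11V<L$ with probability at least $0.89$.

No attack is pending at $V$, so $G_V$ is the whole history and $Q_V=P$. Given $(X,G_V)$, Alice's state is independent of $Y$. The probability that she names $x_L$ while it is unlisted is therefore at most $2^{-b/10}$.

The schedule covers the whole scheme with probability at least $0.9$. Under the attack, the scheme thus succeeds with probability at most $0.1+0.11+2^{-b/10}<1/4$, for every value of the public coins.

On the other hand, the pattern is independent of all inputs and coins, and it respects the corruption budget with probability at least $0.9$. The scheme's guarantee gives success probability at least $0.6$. This contradicts (2) and proves Theorem 1. □

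## C. Proof of Theorem 3

Throughout, $n\le N\le n^2$ and $n\ge R_0$ is large.

### C.1. Lower bound

**Faults and answers.** Put $\ell=\lceil\log N\rceil$ and $\delta=\varepsilon/(30(\ell+1))$. For $0\le j\le\ell$ and each integer $g$, declare the interval $((g-3)2^j,g2^j]$ a *burst*, independently with probability $\delta$. With probability at least $0.9$, at most $\varepsilon N$ calls lie in bursts.

A model call at time $t$ returns a fresh uniform block, the *name born at $t$*. Its parent is the earliest of $x_0$ and the previous names that equals the argument, if there is one; that parent is *used*. A name is valid if its line of parents leads to $x_0$ and no name on that line, itself included, was born in a burst. The verifier at time $t$ applies the same test but counts only bursts that ended before $t$. It accepts $x_0$ and rejects other blocks that are not names. We treat the output as the argument of call $N+1$.

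This process is realized by a task drawn in advance. Let $\Gamma_i$ consist of independent uniform blocks $g_{i,t}$ for $t\le N$. Return $g_{i,t}$ when the name born at $t$ should be valid at level $i$, and an independent block otherwise. Calls outside bursts are correct unless two sampled blocks collide or the harness guesses one it has not received. These events have probability $O(N^42^{-b})$.

An $\varepsilon$-reliable harness therefore outputs a valid name with a line of at least $n$ names with probability above $1/2$. Fix its coins so that this still holds.

**Summaries behave like checkpoints.** Let $\mathcal F_t$ record the first $t$ answers and the status of all intervals ending before $t$. For a name $u$ born by time $t$, let $p_t(u)$ be the conditional probability, given $\mathcal F_t$, that it is used later. Put $\eta=1/(20N)$ and $S=\lceil2m/b\rceil+2$. We may assume $S\le N$. We claim that
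$$\Pr[\text{at least }S\text{ names have }p_t\ge\eta]\le2^{1-b}.\tag{5}$$

Run $N^2$ independent continuations from time $t$. On the event in (5), they use at least $S$ old names with probability at least $1/2$.

Give a predictor the randomness of the continuations, which is independent of the old names. As advice, give it the $m$-bit state and three items for each of the first $S$ old names used: the position of its first use, its birth time, and its verifier status at time $t$. An old name accepted at time $t$ stays accepted until a burst containing its own birth time ends. The predictor can therefore simulate the continuations until it has read off all $S$ names.

There are at most $2^m(4N^4)^S\le2^{m+Sb/2}$ advice strings. Each fixed advice string predicts $S$ names with their birth times with probability at most $2^{-Sb}$. The union bound is at most $2^{-b}$, which proves (5).

Call a name *held at $t$* if $p_{t'}\ge\eta$ at every time $t'$ from its birth through $t$. At the first time it is not held, its probability of later use is below $\eta$. So, except with probability $N\eta=1/20$, every name used at time $t+1$ is held at $t$.

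Let $d(t)$ be the last time the name born at $t$ is held. Set $d(t)=t$ if there is no such name or it is never held. By (5), except with probability $N2^{1-b}$, every time lies in at most $S$ of the *lifetimes* $[t,d(t)]$.

**Turnovers.** For each $t$ define
$$t_0=t,\qquad t_{i+1}=1+\max\{d(u):t\le u\le t_i\},$$
with the sequence stopping at $N+1$. Call $(t_i,t_{i+1}]$ a *turnover* if $t_{i+1}\le N$.

Suppose only held names are used, and the name born at $t$ lies on the line of the output. That line contains a name born in every turnover of $t$: its last member born by $t_i$ has a child born by $t_{i+1}$. If the output is valid, no such turnover is covered by a burst.

Associate to a turnover of length in $[2^j,2^{j+1})$ the interval $((g-3)2^j,g2^j]$ with $g=\lceil t_{i+1}/2^j\rceil$. This interval covers it. Different turnovers of $t$ receive different intervals. The choice is determined by $\mathcal F_{t_{i+1}}$, before the interval's status is revealed. Revealing intervals in order of right endpoint shows that $t$ has $r$ turnovers, none covered, with probability at most $(1-\delta)^r$.

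Take $r=\lceil\ln(40R)/\delta\rceil$. The expected number of such $t$ is at most $n/40$, so with probability at least $0.95$ there are at most $n/2$.

**Few times have few turnovers.** Let $A(S,r)$ be the largest possible number of times with fewer than $r$ turnovers, over all systems of lifetimes with overlap at most $S$. Then $A(0,r)=A(S,0)=0$.

Let $u$ be the earliest time with $d(u)=N$. The times after $u$ form a system of overlap at most $S-1$. If $t<u$ and $t_r>N$, then $t_{r-1}\ge u$. Such a $t$ has fewer than $r-1$ turnovers in the system truncated at $u-1$. Hence
$$A(S,r)\le A(S-1,r)+A(S,r-1)+1,\qquad\text{so}\qquad A(S,r)<\binom{S+r}{S}.$$

With positive probability the harness succeeds and none of the exceptions occurs. Its line of $n$ names then gives $n/2\le(e(1+r/S))^S$. Here $r=O(\varepsilon^{-1}\log n\log R)$. For $y=(\log n)/S$ we obtain $2^y=O(1+y\varepsilon^{-1}\log R)$, so $y=O(\log(\varepsilon^{-1}\log R))$. Since $S=O(1+m/b)$, the lower bound follows. □

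### C.2. Upper bound

**The harness.** Put $K=(\log R)/(1152\varepsilon)$. For small $\varepsilon_0$ we have $K\ge2$ and $\log K=\Theta(\log(\varepsilon^{-1}\log R))$.

The harness runs $T=\lfloor N/2\rfloor$ rounds of two calls each, padding with dummy calls. It keeps a stack of tokens, represented by a counter, and some checkpoints, each attached to a token. The block $x_0$ is always available. In each round it verifies the newest stored checkpoint, or $x_0$ if there is none.

- On acceptance, it calls the model on that checkpoint, pushes a token, and attaches the result to the token. The result's recorded level is one more than its parent's, capped at $n$.
- On rejection, it pops a token if there is one, and deletes any checkpoint attached to that token.

Round $t$ draws an independent exponential variable $\xi_t$ of mean 1. Its checkpoint has *rank* $\lfloor\log_K\xi_t\rfloor$. When three stored checkpoints share a rank, the oldest is dropped, though its token stays. The oldest stored checkpoint of level $n$ is exempt from this rule and from this count. It is the output at the end.

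With probability $1-o(1)$, every $\xi_t$ lies in $[T^{-2},T^2]$; otherwise the harness gives up. It therefore stores $O(1+\log n/\log K)$ checkpoints.

**Disturbed rounds.** Each stored checkpoint descends from all older stored ones. If a truthful rejection pops a token, that token was pushed in a faulty round. Indeed, the rejected checkpoint is invalid, and it was either created in that round or already stored then. Either case requires a false acceptance or a faulty model call. A rejection with an empty stack is itself faulty.

Let $W$ be the union of all intervals in which at least half the rounds are faulty. It depends only on the fault times. A minimal subcover has overlap at most two, so $|W|\le4\varepsilon N\le12\varepsilon T$.

From a push to its pop, the rounds form matched push–pop pairs, each containing a faulty round. Thus every round outside $W$ pushes a token that is never popped. Call a checkpoint *permanent* if its token is never popped. At a round outside $W$, all stored checkpoints are permanent and valid.

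It suffices to create a permanent checkpoint of level $n$ in the first $T/2$ rounds. The exempt checkpoint is then permanent, and a later round outside $W$ shows that it is valid.

**Progress in an epoch.** Put $\pi=4^{-192\varepsilon K}=R^{-1/3}$. Divide the first $T/2$ rounds into epochs of length $\ell'=\lceil4n/\pi\rceil$. For large $R_0$, there are at least $8/\pi$ complete epochs, covering at least $T/4$ rounds. At least half of them have at most $96\varepsilon\ell'\le\ell'/2$ rounds in $W$. Fix one such epoch, and let $t^*$ be its last round outside $W$.

Take $t\notin W$ in the epoch and a maximal interval $I$ of $W$ between $t$ and $t^*$. Let $D$ count the rounds outside $W$ from $t$ up to $I$, and let $\xi$ be the minimum of their variables. Let $A_{t,I}$ be the event that at most one round of $I$ has its variable below $K\xi$. Since $K\xi$ is exponential with rate $D/K$,
$$\Pr[A_{t,I}]\ge1-\Big(1+\frac{D}{K|I|}\Big)^{-2}.$$

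Let $A_t=\bigcap_IA_{t,I}$. Each $A_{t,I}$ is increasing in the variables of $W$ and decreasing in the others. Harris's inequality [17] states that events monotone in the same direction are positively correlated under a product measure. It gives $\Pr[A_t]\ge\prod_I\Pr[A_{t,I}]$.

For a fixed $I$, different $t$ have different $D\ge1$. Also $\int_0^\infty-\ln(1-(1+x)^{-2})\,dx=\ln4$, with a decreasing integrand. Therefore
$$\sum_t-\ln\Pr[A_t]\le K\ln4\sum_I|I|\le96\varepsilon K\ell'\ln4.$$
There are at least $\ell'/2$ choices of $t$. By Jensen's inequality, the average of $\Pr[A_t]$ is at least $\pi$. With probability at least $\pi/2$, then, at least $\pi\ell'/4\ge n$ of the events $A_t$ occur.

Suppose $A_t$ occurs and no permanent checkpoint of level $n$ has been created. At any time in $[t,t^*]$, let $j$ be the smallest rank drawn outside $W$ from time $t$ onward. The newest permanent checkpoint of rank $j$ is still stored. Dropping it would require two newer, nonpermanent checkpoints of rank $j$ to be stored together. They would have been born in the same interval $I$ of $W$, contradicting $A_{t,I}$.

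Consequently every checkpoint created in $(t,t^*]$ has a parent born at time $t$ or later, and so descends from the checkpoint born at $t$. If $n$ of the events $A_t$ occur, the permanent checkpoint born at $t^*$ has level $n$.

These sufficient events depend on disjoint variables in different epochs. The harness succeeds with probability at least $1-(1-\pi/2)^{4/\pi}-o(1)>2/3$. □
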